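# WHAT DO IMPERFECT MEMORY TYPES COST? THE MINIMAX RATE, DIRECTION BY DIRECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A typed memory uses $n$ labelled probes to choose $B$ directions, guided by a decomposition of the representation space that is only approximately right. The existing end-to-end guarantee assumes an exactly type-aligned target and contains a recovery cost that does not shrink with $n$. We determine the optimal rate. A leading direction at distance $s$ from its block, with inverse relative gap $\kappa$, has recovery cost $\min\{s^2,\,s\sqrt{D_{\rm flat}/n},\,\kappa D_{\rm flat}/n\}$, where $D_{\rm flat}$ is the effective dimension of the target. One polynomial-time estimator attains the sum of these costs plus the within-block estimation costs. It does so for every covariance and sample size, without knowing the distances or gaps. A minimax lower bound matches the rate for every profile of distances and gaps in a broad class, up to an additive $\log K$ in the block dimensions. On some targets the estimator polynomially outperforms both flat PCA and every selection confined to the blocks. A floor of order $s^2$ remains unavoidable if the types must be kept in separate stores.

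## 1 INTRODUCTION

**The problem.** Anonymous (2026) models a memory type as a subspace. A store $S$ is scored by its coverage $\mathcal C(S)$, the fraction of target variance it retains. The main theorem of that paper (Proposition 6) concerns spectral selection within $K$ recovered and frozen blocks. It bounds the coverage gap by a constant times

$$
\nu\min\Big\{\sqrt{\tfrac{D_{\rm typed}}n},\ \kappa^2\tfrac{D_{\rm typed}}n\Big\}+\nu\sin^2\theta_{\rm mix}+\ell_{\rm leak}+\varepsilon^*_{\rm route}.\tag{1}
$$

The first term replaces the effective dimension of the target by that of a block. The other three charge for misaligned blocks, leakage and misrouting, and they persist however many probes are available.

**A running example.** Suppose an agent needs two directions. One carries a strong user preference but is tilted out of its recovered block. The other carries a weak procedural cue and lies inside its block. Flat PCA finds the preference and loses the cue in noise. Blockwise selection finds the cue and cannot correct the tilt. Choosing between the two methods leaves one of the two errors in place.

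**The challenge.** The probes must correct the blocks along some directions and defer to them along others. The right choice depends on unknown angles and eigengaps, and individual eigenvectors may not be estimable. Remark 4 of Anonymous (2026) leaves refinement and selection on the same probes outside the theory, because the uniform bound considered there loses the blockwise gain.

**Our approach.** We first estimate the cross-block part of the optimal projector in nuclear norm, by thresholding at each dyadic distance from the spectral cutoff. We then solve a convex selection problem whose cross-block penalty is centred at this estimate. Both steps use the same probes.

**Contributions.**

- We bound the coverage gap direction by direction, with no type-alignment, union-of-subspaces or eigengap assumption (Theorem 1). In the setting of (1), the recovery floor disappears and $\kappa^2$ becomes $\kappa$ (Corollary 1).
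- We prove a lower bound matching both the estimation and recovery terms, including their gap-free branches (Theorem 2).
- We show a polynomial improvement in actual loss over the better of flat and frozen-block selection (Proposition 1).
- For separate stores, we reduce the three recovery terms of (1) to $\nu\sin^2\theta_{\rm mix}$ and show that this term is necessary (Proposition 2).

## 2 METHOD

### 2.1 Blocks, probes, and coverage

The recovered blocks are mutually orthogonal projectors $Q_1,\dots,Q_K$ on $\mathbb R^d$ with sum $I$. They are fixed independently of the probes. A residual block can be added if necessary.

**Assumption 1.** The probes $X_1,\dots,X_n$ are i.i.d. with $\mathbb EXX^\top=\Sigma\ne0$. For a known $\zeta$ and all $v$, $\|\langle X,v\rangle\|_{\psi_2}\le\zeta(v^\top\Sigma v)^{1/2}$.

Constants in upper bounds depend only on $\zeta$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Division by zero gives $+\infty$.

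Fix $1\le B<d$ and an orthonormal eigenbasis $(u_j)$ of $\Sigma$, with eigenvalues $\lambda=\lambda_1\ge\dots\ge\lambda_d$. Let $S^\star=\operatorname{span}(u_1,\dots,u_B)$, with projector $P^\star$. Put

$$
\mathcal C(S)=\frac{\langle\Sigma,P_S\rangle}{\operatorname{tr}\Sigma},\qquad L(H)=\langle\Sigma,P^\star-H\rangle,\qquad r_{\rm eff}=\frac{\operatorname{tr}\Sigma}\lambda,\qquad\nu=\frac B{r_{\rm eff}}.
$$

The coverage gap of $S$ is $L(P_S)/\operatorname{tr}\Sigma$.

Assign each $j\le B$ to any block $\tau(j)$. This assignment enters only the analysis. Define

$$
s_j=\|(I-Q_{\tau(j)})u_j\|,\qquad g_j=\lambda_j-\lambda_{B+1},\qquad\kappa_j=\lambda/g_j\in[1,\infty].
$$

For $0<\delta\le1/2$, the dimension terms are

$$
D_\tau=\operatorname{tr}(Q_\tau\Sigma)/\lambda+\log(K/\delta),\qquad D_{\rm typed}=\max_\tau D_\tau,\qquad D_{\rm flat}=r_{\rm eff}+\log(1/\delta).
$$

All our rates are expressed through one function,

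$$
\Psi(s,x,\kappa)=\min\{s^2,\ s\sqrt x,\ \kappa x\}.
$$

### 2.2 The end-to-end rate

**Theorem 1 (Each direction pays its own cheapest cost).** *Under Assumption 1, for every $n\ge2$, the $B$-dimensional store $\widehat S$ of Section 2.3 satisfies, with probability at least $1-\delta$,*

$$
\mathcal C(S^\star)-\mathcal C(\widehat S)\lesssim\frac1{r_{\rm eff}}\sum_{j=1}^B\Big[\underbrace{\Psi\big(1,\tfrac{D_{\tau(j)}}n,\kappa_j\big)}_{\text{estimation}}+\underbrace{\Psi\big(s_j,\tfrac{D_{\rm flat}}n,\kappa_j\big)}_{\text{recovery}}\Big].
$$

A badly recovered direction affects only its own summand. A large block to which no leading direction is assigned does not enter the estimation term.

For comparison with (1), call the target *$s$-aligned* if there are mutually orthogonal generating projectors $P_\tau$ that sum to $I$, commute with $\Sigma$, and satisfy $\|P_\tau-Q_\tau\|\le s$. This is (A1)–(A3) of Anonymous (2026), with $s=\sin\theta_{\rm mix}$. We can then choose $u_j\in\operatorname{range}P_{\tau(j)}$, so that $s_j\le s$. Also $\kappa_j\le\kappa:=\lambda/(\lambda_B-\lambda_{B+1})$. Theorem 1 therefore gives the following.

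**Corollary 1 (No recovery floor).** *For an $s$-aligned target, with probability at least $1-\delta$,*

$$
\mathcal C(S^\star)-\mathcal C(\widehat S)\lesssim\nu\min\Big\{\sqrt{\tfrac{D_{\rm typed}}n},\ \kappa\tfrac{D_{\rm typed}}n\Big\}+\nu\min\Big\{s^2,\ s\sqrt{\tfrac{D_{\rm flat}}n},\ \kappa\tfrac{D_{\rm flat}}n\Big\}.\tag{2}
$$

*In particular, without any eigengap,*

$$
\mathcal C(S^\star)-\mathcal C(\widehat S)\lesssim\nu\sqrt{\frac{D_{\rm typed}+s^2D_{\rm flat}}n}.\tag{3}
$$

In the gap-free rate, approximate types thus reduce the dimension from $D_{\rm flat}$ to $D_{\rm typed}+s^2D_{\rm flat}$ at every probe budget.

### 2.3 The estimator

Let $m=\lfloor n/2\rfloor$. Let $\widehat\Sigma$ and $\widetilde\Sigma$ be the empirical second-moment matrices of two disjoint sets of $m$ probes. The second set is used only in the final rounding.

**Step 1: noise levels.** For a projector $Q$, put $a=\|Q\widehat\Sigma Q\|$, $T=\operatorname{tr}(Q\widehat\Sigma)$ and

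$$
\operatorname{rad}(Q,x)=C_1\big(\sqrt{aT/m}+T/m+a\sqrt{x/m}\big),
$$

where $C_1=C_1(\zeta)\ge1$ is sufficiently large. Set

$$
\epsilon=\operatorname{rad}(I,\log(16/\delta)),\qquad\epsilon_\tau=\min\{\epsilon,\operatorname{rad}(Q_\tau,\log(16K/\delta))\}.
$$

**Step 2: cross-block correction.** Write $\mathcal OA=A-\sum_\tau Q_\tau AQ_\tau$. Take a Sylvester–Hadamard matrix of order between $K$ and $2K$. Each row $\xi$ defines a sign matrix $Z=\sum_{\tau\le K}\xi_\tau Q_\tau$. Put $\partial_ZA=A-ZAZ$. Orthogonality of the columns gives

$$
\mathcal OA=\operatorname{avg}_Z\partial_ZA,\qquad\text{and hence}\qquad\|\mathcal OA\|_*\le2\|A\|_*.\tag{4}
$$

Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. The function $h(x)=\chi(x)-\chi(x/2)$ takes values in $[0,1]$ and vanishes outside $(1,4)$. There is a constant $c_h\ge1$ such that all symmetric $A,A'$ satisfy

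$$
\|h(A)-h(A')\|\le c_h\|A-A'\|.\tag{5}
$$

Indeed, write $h(x)=\int\hat h(t)e^{itx}dt$ and use $\|e^{itA}-e^{itA'}\|\le|t|\,\|A-A'\|$.

Let $\mathcal T_\eta$ replace each eigenvalue $y$ of a symmetric matrix by $\operatorname{sign}(y)(|y|-\eta)_+$. With $\hat\mu=\lambda_{B+1}(\widehat\Sigma)+\epsilon$, define

$$
h_k(x)=h\Big(\frac{x-\hat\mu}{2^k\epsilon}\Big),\qquad\eta_k=4c_h2^{-k},\qquad\widehat W=\sum_{k\ge0}\operatorname{avg}_Z\mathcal T_{\eta_k}\big(\partial_Zh_k(\widehat\Sigma)\big).
$$

Only $O(\log n)$ scales contribute, since $\epsilon\ge\|\widehat\Sigma\|/\sqrt m$. If $\epsilon=0$, set $\widehat W=0$.

**Step 3: selection.** Over $\mathcal F=\{0\preceq H\preceq I:\operatorname{tr}H\le B\}$, solve the semidefinite program

$$
\widehat H\in\arg\max_{H\in\mathcal F}\ \Big\langle\widehat\Sigma-\sum_\tau\epsilon_\tau Q_\tau,\ H\Big\rangle-\epsilon\,\|\mathcal OH-\widehat W\|_*.\tag{6}
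$$

**Step 4: rounding.** Increase the eigenvalues of $\widehat H$ to numbers $p_i\le1$ with sum $B$. Tile $[0,B)$ by half-open intervals of lengths $p_i$. For $U$ uniform on $[0,1)$, keep the eigenvectors whose intervals meet $U+\mathbb Z$. This gives a rank-$B$ projector whose conditional mean is $\succeq\widehat H$.

Draw $M=\lceil\log_2(4/\delta)\rceil$ such projectors independently. Let $\widehat P$ be the one maximizing $\langle\widetilde\Sigma,\cdot\rangle$, and let $\widehat S$ be its range.

## 3 OPTIMALITY AND SEPARATIONS

A *selector* is any possibly randomized function of the blocks and probes that returns a subspace of dimension at most $B$.

**Q1: Can any selector do better?** Fix positive integers $r_\tau\le\operatorname{rank}(Q_\tau)/11$, and let $r=\sum_\tau r_\tau$. Fix labels $\tau(1),\dots,\tau(B)$ that use each $\tau$ at most $r_\tau$ times. Fix any $\bar s_j\in[0,1]$ and $\bar\kappa_j\in[4,\infty]$. Let $\Theta$ consist of the covariances with

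$$
\|\Sigma\|\le1,\qquad\operatorname{tr}(Q_\tau\Sigma)\le r_\tau,\qquad\operatorname{tr}\Sigma\ge r/5,
$$

whose leading $B$ eigenvectors can be chosen and numbered so that $s_j\le\bar s_j$ and $g_j\ge1/\bar\kappa_j$. Put

$$
\mathcal R=\frac1r\sum_{j=1}^B\Big[\Psi\big(1,\tfrac{r_{\tau(j)}}n,\bar\kappa_j\big)+\Psi\big(\bar s_j,\tfrac rn,\bar\kappa_j\big)\Big].
$$

**Theorem 2 (Minimax rate for every profile).** *There are absolute constants $c,C>0$ such that the following hold for centred Gaussian probes and all $n\ge2$.*

*(a) Every selector has coverage gap at least $c\mathcal R$ with probability at least $1/7$ for some $\Sigma\in\Theta$. This target can be taken $(\max_j\bar s_j)$-aligned.*

*(b) If $r_{\tau(j)}\ge\log K$ for all $j$, the estimator with $\delta=1/10$ has gap at most $C\mathcal R$ with probability at least $9/10$ for every $\Sigma\in\Theta$.*

Constant profiles show that every branch of (2) is sharp.

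**Q2: Would choosing between flat and typed selection suffice?** It would not, even if an oracle made the choice.

**Proposition 1 (Polynomial gain over both).** *For each $K\ge2$ there is a $K^{-1/4}$-aligned Gaussian target such that, with $B=2$ and $n=K^3$:*

- *every store that is a direct sum of subspaces of the recovered blocks has $L\ge K^{-1/2}/96$;*
- *flat PCA has $L\ge cK^{-1/2}$ with probability at least $1/7$;*
- *the estimator of Section 2.3 has $L\le CK^{-1}$ with probability at least $9/10$.*

**Q3: What if the types must be stored separately?** Theorem 1 concerns one store. The bound (1) is also stated for *retained-content coverage* $\mathcal C^{\rm rt}$, which credits an item only through the store to which it is written. In that model $\Sigma=\sum_tw_tz_tz_t^\top$ with $w_t\ge0$, and each item $z_t$ lies in one generating block. If items go to the stores $S_\tau$ of their own types, then

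$$
\mathcal C^{\rm rt}=\sum_\tau\operatorname{tr}(P_{S_\tau}P_\tau\Sigma)/\operatorname{tr}\Sigma.\tag{7}
$$

**Proposition 2 (The price of separate stores).**

*(a) Let the target be $s$-aligned. Keep within-block eigenvectors for the $B$ largest positive eigenvalues of $\sum_\tau(Q_\tau\widehat\Sigma Q_\tau-\epsilon_\tau Q_\tau)$, or for all positive eigenvalues if there are fewer. Route each item to the nearest recovered block. Under Assumption 1, with probability at least $1-\delta$,*

$$
\mathcal C(S^\star)-\mathcal C^{\rm rt}\lesssim\nu\,\Psi(1,D_{\rm typed}/n,\kappa)+\nu s^2.
$$

*(b) Let $\Sigma$ commute with every $Q_\tau$ and have $\lambda_1=\dots=\lambda_B\ge2\lambda_{B+1}$. Put $b_\tau=\operatorname{tr}(Q_\tau P^\star)$, and let $s\le1/\sqrt2$. There are two generating decompositions, each making $\Sigma$ $s$-aligned, with the following property. For all stores of total dimension at most $B$, the gap $\mathcal C(S^\star)-\mathcal C^{\rm rt}$ given by (7), averaged over the two decompositions, is at least*

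$$
\nu s^2\big(1-\max_\tau b_\tau/B\big).
$$

In (b), Gaussian probes have the same law under both decompositions. No probe budget removes this loss.

## 4 CONCLUSION

The cost of imperfect types is a sum over leading directions. Each direction pays the least of $s_j^2$, $s_j\sqrt{D_{\rm flat}/n}$ and $\kappa_jD_{\rm flat}/n$, and one estimator attains all these minima together. The persistent recovery cost in (1) comes from freezing the blocks or keeping separate stores. A single store can remove it and keep the blockwise estimation gain.

## A LIMITATIONS AND SCOPE

**Limitations.** Optimality is minimax over $\Theta$, at constant confidence and with the stated proviso on $\log K$. We do not claim it for every individual spectrum. The lower bounds concern procedures that see the recovered blocks and the probes. A procedure that revisits the unlabelled stream may obtain better blocks, to which Theorem 1 then applies. We report no experiments and make no claim about gradient-trained routers or temporal decay.

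**Block dimensions.** We measure $D_\tau$ in the recovered blocks. Anonymous (2026) defines its block dimensions in the generating blocks and uses routed covariances in the recovered blocks when proving (1). For an $s$-aligned target,

$$
\operatorname{tr}(Q_\tau\Sigma)\le\operatorname{tr}(P_\tau\Sigma)+s^2\operatorname{tr}\Sigma.
$$

Thus (3) also holds with generating-block dimensions, and so does (2) when $s^2\ge D_{\rm flat}/n$.

**The eigengap.** Our $\kappa$ uses the gap at the overall cutoff. The within-block gaps in Assumption 1 of Anonymous (2026) do not by themselves give a $1/n$ rate when the allocation is learned.

To see this, take $B=3$ and blocks $\operatorname{diag}(2,1,0)$ and $\operatorname{diag}(2,1\pm\eta,0)$. All within-block gaps at the cutoff are at least $1$. By Lemma 1(a), the losses of any store under the two signs sum to at least $\eta$. For $\eta=c/\sqrt n$ with $c$ small, the two Gaussian samples are within total variation $1/2$. Every selector therefore has expected loss at least $\eta/4$ under one sign.

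## B RELATED WORK

**Excess risk of PCA.** Reiss and Wahl (2020) prove slow and fast rates with individual gaps. Wahl (2021) proves lower bounds, and El Hanchi et al. (2025) identify the leading distribution-dependent term. These works have no block side information. For $K=1$, linear dependence on the inverse gap is already known, and their bounds can be finer than ours for decaying spectra. Our contribution is the optimal dependence on imperfect blocks, attained for all directions at once.

**Structure and transfer.** Cai et al. (2021) give entropy bounds for subspace estimation under a known constraint, with comparable spikes and subspace-distance loss. Li et al. (2024), Hendy and Dar (2024), and arXiv:2612.12296 borrow information from a source subspace. The preprint arXiv:2612.37971 studies side information for a direction. Here the side information is a decomposition of the whole space, which identifies neither the leading directions nor their allocation among blocks. Gaps may vanish or occupy many scales. A three-way minimum of the same shape as $\Psi$ occurs in transfer learning for sparse regression (Li et al., 2022).

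**Borrowed tools.** Penalized Fantope programs come from Vu et al. (2013). Subtracting confidence radii is the pessimism principle (Jin et al., 2021). Spectral soft thresholding (Koltchinskii et al., 2011), averaging as in (4) (Bhatia, 2000), and Fourier and dyadic estimates for matrix functions (Aleksandrov and Peller, 2016) are standard. Rounding follows Warmuth and Kuzmin (2008) and Madow (1949). Lemma 1(a) is essentially Lemma 2.6 of Reiss and Wahl (2020). The lower bound uses local spiked families in the tradition of Cai et al. (2013) and Vu and Lei (2013).

## C PROOF OF THE END-TO-END RATE

For $H\in\mathcal F$, put $t_j=1-u_j^\top Hu_j\in[0,1]$. Then $\|(I-H)u_j\|\le\sqrt{t_j}$. Put $\psi_j(a)=\min\{a,a^2/g_j\}$. This function is nondecreasing and satisfies $\psi_j(Ca)\le C^2\psi_j(a)$ for $C\ge1$. In particular, $\psi_j(a+b)\le4\psi_j(a)+4\psi_j(b)$.

**Lemma 1 (Localization).** *Let $H\in\mathcal F$.*

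*(a) For $\mu\in[\lambda_{B+1},\lambda_B]$, $\ L(H)\ge\sum_{j\le B}(\lambda_j-\mu)t_j+\sum_{i>B}(\mu-\lambda_i)u_i^\top Hu_i$.*

*(b) For $a_j\ge0$, $\ \sum_{j\le B}a_j\sqrt{t_j}\le\frac12L(H)+\sum_{j\le B}\psi_j(a_j)$.*

*(c) If $N\succeq0$ and $0\preceq A\preceq I$, then $\langle N,A-H\rangle\le2\operatorname{tr}(NA(I-H))$.*

*(d) If $\operatorname{tr}H=B$, then $\|P^\star-H\|_*\le4\sum_{j\le B}\sqrt{t_j}$.*

*Proof.* In (a), the two sides differ by $\mu(B-\operatorname{tr}H)\ge0$. Hence $L(H)\ge\sum_jg_jt_j$. Part (b) follows from $a\sqrt t\le a$ and $a\sqrt t\le gt/2+a^2/(2g)$.

For (c), take the inner product of $N$ with

$$
A(I-H)+(I-H)A-(A-H)=(A-H)^2+(A-A^2)+(H-H^2)\succeq0.
$$

For (d), let $N$ project onto the positive eigenspace of $P^\star-H$. That matrix has trace zero, so its nuclear norm is $2\langle N,P^\star-H\rangle$. Apply (c). ∎

**Lemma 2 (Thresholding in nuclear norm).** *Let $Y=Y_0+Y_1+Y_2+E$ be a sum of symmetric matrices, with $\operatorname{rank}Y_2\le q$ and $\|E\|\le\eta/2$. Then*

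$$
\|\mathcal T_\eta(Y)-Y_1-Y_2\|_*\le\frac3{2\eta}\|Y_0\|_F^2+2\|Y_1\|_*+4\eta q.
$$

*Proof.* Let $Y'=\mathcal T_{\eta/2}(Y_0)$. Since $(y-\eta/2)_+\le y^2/(2\eta)$, we have $\|Y'\|_*\le\|Y_0\|_F^2/(2\eta)$. Put $A=Y'+Y_1+Y_2$ and $b=\|Y'\|_*+\|Y_1\|_*$. Then $\|Y-A\|\le\eta$.

The nuclear distance from a matrix to the matrices of rank at most $q$ is the sum of its singular values after the $q$th. For $A$, this distance is at most $b$. By Weyl's inequality,

$$
\sigma_i(\mathcal T_\eta Y)=(\sigma_i(Y)-\eta)_+\le\sigma_i(A),
$$

so the distance is at most $b$ for $\mathcal T_\eta Y$ as well.

Thus $\mathcal T_\eta Y-A$ is within nuclear distance $2b$ of a matrix of rank at most $2q$. Its operator norm is at most $2\eta$, so its nuclear norm is at most $4\eta q+2b$. Adding $\|Y'\|_*$ finishes the proof. ∎

**Deterministic setting.** Write $\Delta=\widehat\Sigma-\Sigma$. In the next two lemmas, assume $\epsilon>0$ and

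$$
\|\Delta\|\le\epsilon,\qquad\|Q_\tau\Delta Q_\tau\|\le\epsilon_\tau\le\epsilon\quad\text{for all }\tau.\tag{8}
$$

Define

$$
\alpha_j=\min\{\lambda,\psi_j(\epsilon_{\tau(j)})\},\qquad\rho_j=\min\{\lambda s_j^2,\ \epsilon s_j,\ \epsilon^2/g_j\}.
$$

Since $g_j\le\lambda$, the sets

$$
J_0=\{j:s_j\le\epsilon/\lambda\},\qquad J_1=\{j:\epsilon/\lambda<s_j\le\epsilon/g_j\},\qquad J_2=\{j:s_j>\epsilon/g_j\}
$$

partition $\{1,\dots,B\}$. On these sets, $\rho_j$ equals its first, second and third entry respectively. On $J_+=J_1\cup J_2$ we have $\rho_j\ge\epsilon^2/\lambda$. Let $P_+=\sum_{j\in J_+}u_ju_j^\top$.

**Lemma 3 (Accuracy of the correction).** $\ \epsilon\|\widehat W-\mathcal OP_+\|_*\lesssim\sum_j\rho_j$.

*Proof.* Fix $Z=\sum_\tau\xi_\tau Q_\tau$. The vectors $u_j'=\xi_{\tau(j)}Zu_j$ are orthonormal. They satisfy $\|u_j-u_j'\|\le2s_j$ and $\partial_Z(u_ju_j^\top)=u_ju_j^\top-u_j'u_j'^\top$. Hence, for any index set $J$ and weights $\omega_j\in[0,1]$,

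$$
\|\partial_Z(u_ju_j^\top)\|_*\le4s_j,\qquad\Big\|\partial_Z\sum_{j\in J}\omega_ju_ju_j^\top\Big\|_F^2\le16\sum_{j\in J}s_j^2.\tag{9}
$$

The second bound uses $\|U\Lambda U^\top-U'\Lambda U'^\top\|_F\le2\|U-U'\|_F$, valid when $U,U'$ have orthonormal columns and $\|\Lambda\|\le1$.

By Weyl's inequality, $\lambda_{B+1}\le\hat\mu\le\lambda_{B+1}+2\epsilon$. Therefore $I_k=\{j:h_k(\lambda_j)>0\}$ is contained in $\{1,\dots,B\}$. Each $j$ belongs to at most two of these sets. For $j\in I_k$ we have $2^k\epsilon<g_j<6\cdot2^k\epsilon$, and so

$$
4\epsilon/\lambda\le\eta_k\le24c_h\epsilon/g_j.\tag{10}
$$

Apply Lemma 2 with $Y=\partial_Zh_k(\widehat\Sigma)$ and

$$
Y_i=\partial_Z\sum_{j\in I_k\cap J_i}h_k(\lambda_j)u_ju_j^\top,\qquad i=0,1,2.
$$

By (5) and (8), the remainder $E=\partial_Z(h_k(\widehat\Sigma)-h_k(\Sigma))$ has norm at most $2c_h2^{-k}=\eta_k/2$. Also $\operatorname{rank}Y_2\le2|I_k\cap J_2|$. Using (9) and then (10),

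$$
\begin{aligned}
\epsilon\|\mathcal T_{\eta_k}Y-Y_1-Y_2\|_*&\le\frac{24\epsilon}{\eta_k}\sum_{I_k\cap J_0}s_j^2+8\epsilon\sum_{I_k\cap J_1}s_j+8\epsilon\eta_k|I_k\cap J_2|\\
&\le192c_h\sum_{j\in I_k}\rho_j.
\end{aligned}
$$

Average over $Z$ and sum over $k$. The weights telescope to $\chi_j:=\sum_kh_k(\lambda_j)=\chi((\lambda_j-\hat\mu)/\epsilon)$. By (4),

$$
\epsilon\Big\|\widehat W-\mathcal O\sum_{j\in J_+}\chi_ju_ju_j^\top\Big\|_*\le384c_h\sum_j\rho_j.
$$

If $j\in J_+$ and $\chi_j<1$, then $g_j<4\epsilon$. This gives $\epsilon s_j\le4\min\{\epsilon s_j,\epsilon^2/g_j\}=4\rho_j$. By (4) and (9), replacing $\chi_j$ by $1$ adds at most $16\rho_j$. ∎

**Lemma 4 (Loss of the convex solution).** $\ L(\widehat H)\lesssim\sum_j(\alpha_j+\rho_j)$.

*Proof.* *Basic inequality.* Put $N=\sum_\tau(\epsilon_\tau Q_\tau-Q_\tau\Delta Q_\tau)$. It is block diagonal and positive semidefinite, with $\|NQ_\tau\|\le2\epsilon_\tau$ and $\|N\|\le2\epsilon$. The map $\mathcal O$ is self-adjoint. Up to a constant, the objective in (6) is therefore $\langle\Sigma-N,H\rangle-\phi(H)$, where

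$$
\phi(H)=\epsilon\|\mathcal OH-\widehat W\|_*-\langle\Delta,\mathcal OH-\widehat W\rangle.
$$

By (8), $0\le\phi(H)\le2\epsilon\|\mathcal OH-\widehat W\|_*$. Thus every $H^\circ\in\mathcal F$ satisfies

$$
L(\widehat H)\le L(H^\circ)+\langle N,H^\circ-\widehat H\rangle+2\epsilon\|\mathcal OH^\circ-\widehat W\|_*.\tag{11}
$$

*The comparator.* Let $J'=\{j:\epsilon_{\tau(j)}>\lambda\}$. Then $J'\subseteq J_0$, and $\alpha_j=\lambda$ on $J'$. Outside $J'$ we have $\alpha_j=\psi_j(\epsilon_{\tau(j)})\ge\epsilon_{\tau(j)}^2/\lambda$. Set

$$
v_j=Q_{\tau(j)}u_j,\qquad G=\sum_{j\in J_0\setminus J'}v_jv_j^\top,\qquad H^\circ=P_++(I-P_+)G(I-P_+).
$$

The matrix $G$ is block diagonal, and each of its blocks is a compression of a projector. Hence $0\preceq G\preceq I$ and $\operatorname{tr}G\le|J_0|$, which gives $H^\circ\in\mathcal F$.

Write $H^\circ=P_++G+R$, where $R=-P_+G-(I-P_+)GP_+$. Since $P_+u_j=0$ for $j\in J_0$,

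$$
\|P_+G\|_F^2\le\operatorname{tr}(P_+G)=\sum_{J_0\setminus J'}\|P_+(v_j-u_j)\|^2\le\sum_{J_0}s_j^2.
$$

Since $P_+G$ has rank at most $|J_+|$,

$$
\epsilon\|R\|_*\le2\epsilon\sqrt{|J_+|}\,\|P_+G\|_F\le\frac{\epsilon^2|J_+|}\lambda+\lambda\sum_{J_0}s_j^2\le\sum_j\rho_j.\tag{12}
$$

*First term of (11).* For $j\in J_0$ we have $(I-P_+)\Sigma(I-P_+)\succeq\lambda_ju_ju_j^\top$ and $\langle u_j,v_j\rangle=1-s_j^2$. Therefore

$$
L(H^\circ)\le\lambda|J'|+\sum_{J_0\setminus J'}\lambda_j\big(1-(1-s_j^2)^2\big)\le\sum_j(\alpha_j+2\rho_j).
$$

*Second term.* Evaluate $t_j$ at $\widehat H$. Lemma 1(c) gives

$$
\langle N,H^\circ-\widehat H\rangle\le2\sum_{J_+}\|Nu_j\|\sqrt{t_j}+2\sum_{J_0\setminus J'}\|Nv_j\|(\sqrt{t_j}+s_j)+4\epsilon\|R\|_*.
$$

Here $\|Nv_j\|\le2\epsilon_{\tau(j)}$ and $\|Nu_j\|\le2\epsilon_{\tau(j)}+2\epsilon s_j$. On $J_+$ we have $\psi_j(\epsilon s_j)\le\rho_j$. On $J_0\setminus J'$ we have

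$$
2\epsilon_{\tau(j)}s_j\le\epsilon_{\tau(j)}^2/\lambda+\lambda s_j^2\le\alpha_j+\rho_j.
$$

By Lemma 1(b) and (12), the second term is at most $\frac12L(\widehat H)+C\sum_j(\alpha_j+\rho_j)$.

*Third term.* We have $\mathcal OH^\circ=\mathcal OP_++\mathcal OR$. By Lemma 3, (4) and (12), this term is at most $C\sum_j\rho_j$.

Substitute the three bounds in (11) and move $\frac12L(\widehat H)$ to the left. ∎

**Theorem 1 (proof).** We use two published inequalities. Fix $1\le x\le m$, a projector $Q$ and a symmetric matrix $A$. Put $a_0=\|Q\Sigma Q\|$ and $T_0=\operatorname{tr}(Q\Sigma)$. Each of the following holds with probability at least $1-e^{-x}$:

$$
\|Q\Delta Q\|\lesssim\sqrt{a_0T_0/m}+T_0/m+a_0\sqrt{x/m},\tag{13}
$$

$$
|\langle\Delta,A\rangle|\lesssim\operatorname{tr}(|A|\Sigma)\sqrt{x/m}.\tag{14}
$$

Inequality (13) is Theorem 9 of Koltchinskii and Lounici (2017), applied to $QX$. An independent random sign centres $X$ without changing $XX^\top$. Inequality (14) is Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1), since diagonalizing $A$ gives $\|X^\top AX\|_{\psi_1}\le\zeta^2\operatorname{tr}(|A|\Sigma)$.

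*Small samples.* Let $C_2=C_2(\zeta)$ be large. If $m<C_2\log(16K/\delta)$, every estimation summand is bounded below by a positive constant. The theorem then follows from $L\le B\lambda$. Assume from now on that $m\ge C_2\log(16K/\delta)$.

*Noise levels.* Consider each pair $(Q,x)$ of Step 1 with $T_0>0$; if $T_0=0$, all the quantities involved vanish. Apply (13). Apply (14) with $A=Q$, and with $A=vv^\top$ for a leading unit eigenvector $v$ of $Q\Sigma Q$. Outside an event of total probability at most $3\delta/8$,

$$
T_0/2\le T\le2T_0,\qquad a_0/2\le a\lesssim a_0+T_0/m.
$$

For $C_1$ large enough, (8) follows. Moreover,

$$
\epsilon\lesssim\lambda\big(\sqrt{D_{\rm flat}/n}+D_{\rm flat}/n\big),\qquad\epsilon_\tau\lesssim\lambda\big(\sqrt{D_\tau/n}+D_\tau/n\big).
$$

When a ratio $D/n$ is at most $1$, its square root dominates. When it exceeds $1$, $\Psi(s,D/n,\kappa_j)=s^2$. In both cases,

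$$
\alpha_j\lesssim\lambda\Psi(1,D_{\tau(j)}/n,\kappa_j),\qquad\rho_j\lesssim\lambda\Psi(s_j,D_{\rm flat}/n,\kappa_j).\tag{15}
$$

*Rounding.* Condition on $\widehat\Sigma$. Each rounded projector $P^{(i)}$ has nonnegative loss with mean at most $L(\widehat H)$. By Markov's inequality and independence, $\min_iL(P^{(i)})\le2L(\widehat H)$ except with probability $2^{-M}\le\delta/4$.

Condition also on the $P^{(i)}$. Apply (14) to $\widetilde\Sigma$ with $A=P^\star-P^{(i)}$ and $x=\log(4M/\delta)\le2\log(16/\delta)$. Use $\operatorname{tr}(|A|\Sigma)\le\lambda\|A\|_*$, then Lemma 1(d) and (b). Except with probability $\delta/4$, every $i$ satisfies

$$
|\langle\widetilde\Sigma-\Sigma,P^\star-P^{(i)}\rangle|\le\tfrac12L(P^{(i)})+\Gamma,\qquad\Gamma=C\lambda\sum_j\Psi(1,D_{\tau(j)}/n,\kappa_j).
$$

The choice of $\widehat P$ then gives

$$
L(\widehat P)\le3\min_iL(P^{(i)})+4\Gamma\le6L(\widehat H)+4\Gamma.
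$$

Combine this with Lemma 4 and (15), and divide by $\operatorname{tr}\Sigma=\lambda r_{\rm eff}$. The total failure probability is at most $7\delta/8$. ∎

## D PROOFS OF THE LOWER BOUND AND THE SEPARATIONS

**Theorem 2 (proof).** For (b), note that

$$
\lambda\,\Psi\Big(s,\frac{T/\lambda+x}n,\frac\lambda g\Big)=\min\Big\{\lambda s^2,\ s\sqrt{\frac{\lambda T+\lambda^2x}n},\ \frac{\lambda T+\lambda^2x}{ng}\Big\}
$$

is nondecreasing in $\lambda$, $T$, $s$ and $1/g$. Apply Theorem 1 with the bounds defining $\Theta$. The logarithms are absorbed by $r_{\tau(j)}$ and $r$.

For (a), we bound each of the two sums in $\mathcal R$ separately and take the larger.

*Cells.* Choose orthonormal vectors $e_j\in\operatorname{range}Q_{\tau(j)}$. Choose subspaces $V_\tau\subseteq\operatorname{range}Q_\tau$ of dimension $10r_\tau$, orthogonal to all the $e_j$. We use two ways of grouping them into cells $(J,V)$.

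- **(I)** There is one cell $(\{j:\tau(j)=\tau\},V_\tau)$ for each $\tau$, and $\varsigma_j=1$.
- **(II)** There is a single cell $(\{1,\dots,B\},\bigoplus_\tau V_\tau)$, and $\varsigma_j=\bar s_j$.

Within a cell, write $\dim V=10q$, $b=|J|\le q$, $x=q/n$ and $\Psi_j=\Psi(\varsigma_j,x,\bar\kappa_j)$. Let $\Pi$ project onto $\operatorname{span}(e_j:j\in J)\oplus V$. With $\mu=1/24$, set

$$
\beta=\tfrac\mu2\min\{1,\sqrt x\},\qquad\gamma_j=\max\Big\{\tfrac1{\bar\kappa_j},\ \tfrac14\min\{1,\sqrt x/\varsigma_j\}\Big\},\qquad a_j=\tfrac1{100}\min\{\varsigma_j,\sqrt x/\gamma_j\}.
$$

Then $\beta\le\gamma_j\le1/4$ and $\gamma_j\varsigma_j^2\ge\Psi_j/4$. Either $\gamma_j=1/\bar\kappa_j$ or $\gamma_j\le\sqrt x/(4\varsigma_j)$, and in both cases $x/\gamma_j\ge\Psi_j$. Consequently,

$$
\min\{\gamma_ja_j^2,\ \beta\}\ge c_0\Psi_j,\qquad c_0=10^{-4}/4.\tag{16}
$$

*The prior.* Independently in each cell, draw a uniformly random orthonormal system $(w_j)_{j\in J}$ in $V$. Put

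$$
u_j=\sqrt{1-a_j^2}\,e_j+a_jw_j,\qquad\Sigma=\sum_{\rm cells}\Big[(\mu-\beta)\Pi+\sum_{j\in J}(\gamma_j+\beta)u_ju_j^\top\Big].\tag{17}
$$

The $u_j$ are orthonormal eigenvectors with eigenvalues $\mu+\gamma_j\le1$. All other eigenvalues are below $\mu$. Hence $g_j\ge1/\bar\kappa_j$. We have $s_j=0$ in (I) and $s_j\le a_j\le\bar s_j$ in (II). Also

$$
\operatorname{tr}\Sigma\ge\frac{10r}{48}\ge\frac r5,\qquad\operatorname{tr}(Q_\tau\Sigma)\le11\mu r_\tau+\tfrac14\big(r_\tau+10^{-4}\cdot10r_\tau\big)\le r_\tau.
$$

Thus $\Sigma\in\Theta$.

In (I), $\Sigma$ commutes with every $Q_\tau$. In (II), let $\Omega$ rotate each plane $\operatorname{span}(e_j,w_j)$ so that $e_j$ goes to $u_j$, and let it fix their orthogonal complement. Then $\Sigma$ commutes with $P_\tau=\Omega Q_\tau\Omega^\top$. Since $P_\tau$ and $Q_\tau$ have equal rank,

$$
\|P_\tau-Q_\tau\|=\|(I-Q_\tau)\Omega Q_\tau\|\le\|\Omega-I\|\le2\max_ja_j\le\max_j\bar s_j.
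$$

This proves the alignment claim.

*Reduction to single directions.* Let the selector return $\widehat S$, with projector $\widehat P$. By Lemma 1(a), $L(\widehat P)$ is at least the sum over cells of

$$
\sum_{j\in J}\gamma_jt_j+\beta\operatorname{tr}\Big(\widehat P\Big(\Pi-\sum_{j\in J}u_ju_j^\top\Big)\Big).\tag{18}
$$

Both terms are nonnegative. In a cell with $b\ge1$, let $\mathcal G$ be the event $\operatorname{tr}(\widehat P\Pi)\le2b$. Let $P_j'$ project onto $\widehat S+\operatorname{span}(e_j)$, and put

$$
A_j=\mathbf 1_{\mathcal G}\,\Pi P_j'\Pi,\qquad y_j=1-w_j^\top A_jw_j\in[0,1].
$$

The matrix $A_j$ depends only on the selector's output. It satisfies $0\preceq A_j\preceq I$ and $\operatorname{tr}A_j\le2b+1\le3b$.

On $\mathcal G$ we have $t_j\ge\|(I-P_j')u_j\|^2=a_j^2y_j$. Off $\mathcal G$, the second term of (18) is at least $\beta b$. By (16), it follows that always

$$
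L(\widehat P)\ge c_0\sum_{j=1}^B\Psi_jy_j.\tag{19}
$$

*The information bound.* Fix $j$ and condition on all $w_i$ with $i\ne j$. Then $w_j$ is uniform on the unit sphere of a subspace $V'$ of dimension $p=10q-b+1\ge9q$.

Let $\mathbb P_0$ be the law of the probes when $u_j$ is replaced by $e_j$ in (17). It does not depend on $w_j$. The two covariances have the same range and spectrum. The Gaussian formula on that range gives

$$
\mathrm{KL}(\mathbb P_{w_j}\|\mathbb P_0)=\frac{n(\gamma_j+\beta)^2a_j^2}{2(\mu-\beta)(\mu+\gamma_j)}\le\frac{8n\gamma_j^2a_j^2}{\mu^2}\le\frac q2\le\frac p{16}.
$$

Fix $0\preceq A\preceq I$, and let $\theta_i$ be the eigenvalues of its compression to $V'$. Let $z$ be standard Gaussian on $V'$. Jensen's inequality in $\|z\|^2$ gives

$$
\mathbb E\,e^{p\,w_j^\top Aw_j/4}\le\mathbb E\,e^{z^\top Az/4}=\prod_i(1-\theta_i/2)^{-1/2}\le2^{\operatorname{tr}A/2},
$$

where the last step uses $1-\theta/2\ge2^{-\theta}$ on $[0,1]$.

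Now apply the entropy inequality $\mathbb E_{\mathbb P}f\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^f$ to $f=p\,w_j^\top A_jw_j/4$. Take $\mathbb P$ to be the joint law of $w_j$, the probes and the selector's randomness. Take $\mathbb Q$ to be the same law with the probes drawn independently from $\mathbb P_0$. Under $\mathbb Q$, $A_j$ is independent of $w_j$. Therefore

$$
\mathbb E\,w_j^\top A_jw_j\le\frac4p\Big(\frac p{16}+\frac{3b}2\log2\Big)\le\frac14+\frac23\log2<\frac34.
$$

Thus $\mathbb Ey_j\ge1/4$ for every $j$.

If $\sum_j\Psi_j=0$ there is nothing to prove. Otherwise, the $\Psi_j$-weighted mean of the $y_j$ lies in $[0,1]$ and has expectation at least $1/4$. It is therefore at least $1/8$ with probability at least $1/7$. By (19), some target in the support of the prior has $L(\widehat P)\ge\frac{c_0}8\sum_j\Psi_j$ with probability at least $1/7$. Divide by $\operatorname{tr}\Sigma\le r$. ∎

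**Proposition 1 (proof).** Take $r_\tau=K$, blocks of dimension $11K$, and $\tau(1)=\tau(2)=1$. Use construction (II) with $\bar s_1=0$, $\bar s_2=1$ and $\bar\kappa_1=\bar\kappa_2=\infty$. Then

$$
x=\frac1K,\qquad\gamma_1=\frac14,\qquad\gamma_2=\frac1{4\sqrt K},\qquad\beta=\frac1{48\sqrt K},\qquad\Psi_1+\Psi_2=K^{-1/2}.
$$

All targets in this family have the same spectrum. Flat PCA is orthogonally equivariant, so the law of its loss depends only on the spectrum. The preceding proof therefore gives the second claim for every Gaussian target with this spectrum.

Choose a unit vector $w\in V_2$ and let $s^2=1/(2\sqrt K)$. In the formula (17) for $\Sigma$, use

$$
u_1=\sqrt{1-s^2}\,e_1+sw,\qquad u_2=e_2.
$$

This target has the same spectrum. Rotating the plane $\operatorname{span}(e_1,w)$ shows that it is $s$-aligned.

The vector $u^\perp=-se_1+\sqrt{1-s^2}\,w$ has eigenvalue $\mu-\beta$. Let $P$ be a block-diagonal projector of rank at most $2$, and put $y=w^\top Pw$. Then $t_1\ge s^2(1-y)$ and $(u^\perp)^\top Pu^\perp\ge y/2$. Lemma 1(a) gives

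$$
L(P)\ge\frac{s^2}4(1-y)+\frac\beta2y\ge\frac1{96\sqrt K}.
$$

Finally, take $\delta=1/10$. Then $D_{\rm typed}/n\lesssim K^{-2}$, $D_{\rm flat}/n\lesssim K^{-1}$, $\kappa_1\lesssim1$ and $s_2=0$. Theorem 1 gives $L(\widehat P)\lesssim K^{-1}$. ∎

**Proposition 2 (proof).** *(a)* We always have $\mathcal C(S^\star)\le\nu$. The claim is therefore immediate if $s\ge1/\sqrt2$, and in the small-sample case of Theorem 1. In the remaining case, every unit item $z$ of type $\tau$ has $\|Q_\tau z\|^2\ge1-s^2>1/2$. Routing is then correct, and (7) applies.

Work on the event where (8) and (15) hold. The selected projector $\widehat P=\sum_\tau P_{S_\tau}$ maximizes $\langle\Sigma-N,H\rangle$ over $\mathcal F$. With $G=\sum_{j\notin J'}v_jv_j^\top$, this gives

$$
L(\widehat P)\le L(G)+\langle N,G-\widehat P\rangle.
$$

Repeat the first- and second-term estimates of Lemma 4 with $P_+=R=0$, with $J_0$ replaced by $\{1,\dots,B\}$, and with $\rho_j$ replaced by $\lambda s_j^2$. They give $L(\widehat P)\lesssim\sum_j(\alpha_j+\lambda s^2)$.

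The further loss from separate storage is

$$
\sum_\tau\operatorname{tr}\big(P_{S_\tau}(I-P_\tau)\Sigma(I-P_\tau)\big)\le\lambda s^2\sum_\tau\dim S_\tau\le B\lambda s^2.
$$

Apply (15) and divide by $\operatorname{tr}\Sigma$.

*(b)* Choose a basis of $S^\star$ whose vectors lie in recovered blocks and are orthonormal. Take a maximal collection of $\ell$ disjoint pairs of these vectors, with the two members of each pair in different blocks. All unpaired vectors lie in one block, so $2\ell\ge B-\max_\tau b_\tau$.

Let $\Omega_\pm$ rotate the plane of each pair by $\pm\arcsin s$, and set $P_\tau^\pm=\Omega_\pm Q_\tau\Omega_\pm^\top$. Then $\|P_\tau^\pm-Q_\tau\|\le s$. Since $\Sigma$ is scalar on $S^\star$, it commutes with both decompositions.

Pool the eigenvalues of the $K$ matrices $\frac12(P_\tau^++P_\tau^-)\Sigma$. The pool contains $B-2\ell$ copies of $\lambda$ and $2\ell$ copies of $\lambda(1-s^2)$. Every other entry is at most $\lambda/2\le\lambda(1-s^2)$.

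By Ky Fan's maximum principle, the average of (7) over the two decompositions is at most $\lambda(B-2\ell s^2)/\operatorname{tr}\Sigma$. Subtracting this from $\mathcal C(S^\star)=\nu$ proves the claim. ∎
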